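# Beyond Arboricity: The Dimension of Sparse Distance Comparisons in ℓ₁

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance comparisons whose constraint graph has arboricity $r$ can be satisfied in $O(r)$ Euclidean dimensions, however large the number $n$ of points is. In particular, the ordering of the $k$ nearest neighbors ($k$-NN) of all points can be preserved in $O(k)$ dimensions. We ask whether arboricity alone bounds the dimension in other norms, and show that among the $\ell_p$-norms this fails exactly for $p=1$ and $p=\infty$.

Our main result determines the growth in $\ell_1$, including the leading constant. For fixed $r$, with logarithms to base 2, the necessary and sufficient dimension is:

- $O(1)$ for $r\le2$;
- $(1+o(1))\sqrt{\log\log n}$ for $r=3$;
- $(1+o(1))\log\log n$ for every $r\ge4$.

The same holds for the ordering of the $k$-NN, with $r=k$. The previous upper bound was $O(\log^3n)$, and no lower bound growing with $n$ was known. Thus, from $r=4$ on, the leading term in $\ell_1$ does not depend on the arboricity at all. In $\ell_\infty$, by contrast, it is $2^{r+O(\log r)}\log\log n$.

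## 1 Introduction

Much of the data used to train embeddings consists of comparisons: $x$ is closer to $y$ than to $z$. The *constraint graph* of such a dataset has an edge for each pair of points whose distance occurs in a comparison. Its *arboricity* is the least number of forests that cover its edges.

**Contrastive Learning** Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev [ACFY24] showed that non-contradictory comparisons of arboricity $r$ can be satisfied in $\ell_2$ with $4r$ dimensions. For the other finite $p$, their bound in $\ell_p$ is $O(r^2\log^3n)$. The first bound lets a sparse dataset grow forever inside one space, while the second does not. We ask whether this difference is real:

> *Is the dimension in $\ell_p$ bounded by a function of the arboricity? If not, how fast must it grow with the number of points?*

***k*-NNs** A basic source of sparse comparisons is the list $\pi_1(x),\dots,\pi_k(x)$ of nearest neighbors of each point $x$ under some distance function. An embedding *preserves the ordering* of the $k$-NN if, for every $x$, the distances from $x$ to $\pi_1(x),\dots,\pi_k(x)$ increase. Points outside the list are unconstrained. Already the following case was not settled:

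> *Does one finite-dimensional $\ell_1$-space preserve the ordering of the three nearest neighbors for datasets of every size?*

### 1.1 Our Results and Techniques

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $y_+=\max(y,0)$. A set of strict inequalities between distances is *non-contradictory* if some total order on the pairs agrees with it. Let $D_p(r,n)$ be the least $d$ such that every non-contradictory set on $n$ points, with constraint graph of arboricity at most $r$, is satisfied by an embedding into $\ell_p^d$.

**Theorem 1** (Embedding in $\ell_1$). *For fixed $r$ and $n\to\infty$,*
$$D_1(r,n)=\begin{cases}O(1)&\text{if } r\le2,\\ (1+o(1))\sqrt{\log\log n}&\text{if } r=3,\\ (1+o(1))\log\log n&\text{if } r\ge4.\end{cases}$$

The upper bounds are proved in Sections 2, 3 and 4 respectively. The lower bounds, which use only triplet comparisons, are in Appendix A. Two simpler results, proved in Appendix B, show how the other norms differ.

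**Theorem 2** (Embedding in $\ell_\infty$). *We have $D_\infty(r,n)=O(1)$ for $r\le2$. For fixed $r\ge3$,*
$$(2^{r-4}-o(1))\log\log n\le D_\infty(r,n)\le O(r^32^r\log\log n).$$

**Theorem 3** (Embedding in $\ell_p$). *For every real $1<p<\infty$ and every $n$, we have $D_p(r,n)=O(r^5)$.*

**Theorem 4** ($k$-NN). *All bounds of Theorems 1–3 hold, with $r=k$, for the worst-case dimension needed to preserve the ordering of the $k$-NN of $n$ points.*

Table 1: Dimension for the ordering of the $k$-NN, for fixed $k$

| Setting | Upper bound in [ACFY24] | This paper |
|---|---|---|
| $\ell_1$, $k=3$ | $O(\log^3n)$ | $(1+o(1))\sqrt{\log\log n}$ |
| $\ell_1$, $k\ge4$ | $O(\log^3n)$ | $(1+o(1))\log\log n$ |
| $\ell_p$, $1<p<\infty$, $p\ne2$ | $O(\log^3n)$ | $O(1)$ |
| $\ell_\infty$, $k\ge3$ | $O(n^{2/3})$ | $2^{k+O(\log k)}\log\log n$ |

**Our Techniques** An *$r$-orientation* of a graph $G=(V,E)$ directs each edge so that all out-degrees are at most $r$. We write $vu$ for an edge directed from $v$ to $u$, and $\mathrm{Out}(v)$ for the set of out-neighbors of $v$. A graph of arboricity $r$ has an $r$-orientation: direct each tree toward a root. The $k$-NN constraint graph has a $k$-orientation: direct each edge away from an endpoint that lists the other.

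**Definition 5.** An embedding $F$ *realizes* $w\colon E\to\mathbb R$ if $\|F(v)-F(u)\|-w(vu)$ has the same value on all edges.

In $\ell_1$ and $\ell_\infty$ we realize every $w\colon E\to[0,1]$ on every $r$-oriented graph. Taking $w$ increasing along the required order of the edges gives the upper bounds for both arboricity and $k$-NN.

Each point receives a binary name of length about $\log n$. Each bit position receives a direction, at a scale much larger than that of the lower positions. For $r=3$, it is enough that these directions define different threshold functions, of which there are about $2^{d^2}$. For $r\ge4$ this no longer suffices, and we place the directions in different orthants, of which there are only $2^d$.

Two further steps keep the leading constant at 1. First, we show that $\varepsilon d$ more coordinates let a point adjust its distances to any $r$ others, while moving in only a bounded number of coordinates. Second, each point must also serve as a neighbor of other points. Separating the two roles by a coloring multiplies the dimension by $O(r^4)$, and we arrange to pay this factor only on a lower-order term.

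### 1.2 Previous Work

Bilu and Linial [BL05] studied the dimension needed to preserve the order of all distances. Chatziafratis and Indyk [CI24] proved Euclidean lower bounds for triplets and for the ordering of the $k$-NN. The closest work to ours is [ACFY24], from which we take the arboricity framework and the use of colorings to equalize norms. Its $k$-NN lower bounds in $\ell_1$ and $\ell_\infty$ are $\Omega(k/\log k)$. More recently, Maldonado et al. [MMRR26] showed that the Euclidean dimension needed for all edge orders of a given graph agrees with its arboricity up to a constant factor. We know of no later improvement for bounded arboricity in $\ell_1$.

Chen et al. [CNS+22] study $\ell_1$-representations of complete preference rankings. Jain and Tu [JT26] show that approximating the *values* of distances along a graph of maximum degree 3 can require $\Omega(\log n)$ Euclidean dimensions. Neither setting covers ours.

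Doubly logarithmic bounds are familiar from the suitable families of orders of Dushnik [Dus50] and Spencer [Spe71]. They also arise for the separation dimension of sparse graphs [ABC+18]. Theorem 2 is a fairly direct application of this theory and of Kierstead's lower bound [Kie96]. For $\ell_1$, the same application gives only $\Omega(\log\log\log n)$ from below and $2^{O(r)}\log\log n$ from above.

The use of the highest differing bit comes from the Erdős–Hajnal stepping-up method; see [CFP+14] for a geometric version with separated scales. The layers in Section 2 are the partition of Barenboim and Elkin [BE10].

## 2 Completing an Embedding in ℓ₁ Norm

In this section we show how to complete a partly correct embedding with few extra coordinates. Fix an $r$-oriented graph on $V=\{0,\dots,n-1\}$ and a function $w\colon E\to[0,1]$.

A family of permutations of $[N]$ is *$r$-suitable* if, in every set of at most $r$ elements, each element is the maximizer of some permutation of the family. Let $S(N,r)$ be the least size of such a family.

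**Fact 6** ([Spe71]). *We have $S(N,2)\le2$, and $S(N,r)=O(r2^r\log\log N)$ for $N\ge4$.*

**Lemma 7.** *The following exist.*

*(a) A coloring of $V$ with $C=2r^2+2r+1$ colors in which the ends of every directed path of length 1 or 2 have different colors.*

*(b) Layers $\lambda\colon V\to[\lfloor\log n\rfloor+1]$ and a labeling $\tau_0$ of $V$ with $O(r^2\log n)$ values such that, whenever distinct $u,u'\in\mathrm{Out}(v)$ have the same label, $\lambda(u)=\lambda(u')>\lambda(v)$.*

*Proof.* (a) Join each point to those it reaches in one or two steps. Every subgraph of the resulting graph has average degree at most $2(r+r^2)$, so greedy coloring applies.

(b) In every subgraph of $G$, at least half of the points have degree at most $4r$. Remove all such points repeatedly, and let $\lambda(v)$ be the round in which $v$ is removed. Each point then has at most $4r$ neighbors in its own or higher layers.

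Say that two points of one layer conflict if they have a common in-neighbor in that layer or a higher one. Each point has at most $4r(r-1)$ conflicts. Properly color the conflict graph with $4r^2$ colors, and let $\tau_0$ record the layer and this color. □

The next lemma lets a point use one position as a tail of edges and another as a head.

**Lemma 8.** *Let $B,H\colon V\to\mathbb R^q$ and $\alpha,\beta\colon V\to\mathbb R$. Then the function $vu\mapsto\|B(v)-H(u)\|_1+\alpha(v)+\beta(u)$ can be realized in $\ell_1$ with $C^2(q+1)$ dimensions.*

*Proof.* For large $R$, append the coordinate $-R-\alpha(v)$ to $B(v)$ and the coordinate $R+\beta(u)$ to $H(u)$. It now suffices to realize $\|B(v)-H(u)\|_1$.

For large $R'$, the map $\psi(y)=\frac12(R'\mathbf 1+y,\,R'\mathbf 1-y)$ is an isometry that gives all these vectors the same norm $W$. Create one block of coordinates for each pair of colors from Lemma 7(a). In this block, a point $v$ of either color is placed at $\psi(B(v))$ if it has an out-neighbor of the other color, and at $\psi(H(v))$ otherwise. All remaining points are placed at $0$.

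Consider an edge $vu$. No out-neighbor of $u$ has the color of $v$, so the block of their two colors contributes $\|B(v)-H(u)\|_1$. Exactly $2(C-2)$ other blocks contribute $W$ each, and the rest contribute $0$. □

Given a labeling $\tau$, the *groups* of $v$ are the classes into which $\tau$ divides $\mathrm{Out}(v)$. An element of a group $X$ is *inner* if it is neither $\min X$ nor $\max X$.

**Lemma 9** (Completion). *Let $F\colon V\to\mathbb R^d$, $\beta\colon V\to\mathbb R$ and $\tau\colon V\to[N]$, and set*
$$g_v(u)=w(vu)-\|F(v)-F(u)\|_1+\beta(u).$$
*Suppose that, for every $v$ and every group $X$ of $v$, each inner element of $X$ minimizes $g_v$ on $X$. Then $w$ can be realized in $\ell_1$ with $d+O(r^4S(N,r))$ dimensions.*

*Proof.* After adding a constant to $\beta$, we have $0\le g_v\le\Lambda$ for all $v$ and some $\Lambda$. By assumption, $g_v$ is a combination, with coefficients in $[0,\Lambda]$, of the indicators of the sets $X$, $\{\min X\}$ and $\{\max X\}$, where $X$ ranges over the groups of $v$.

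For each $\pi$ in a smallest $r$-suitable family, take the three functions $\pi(\tau(u))$ and $n\pi(\tau(u))\pm u$. This gives $q=3S(N,r)$ integer-valued functions $f_1,\dots,f_q$. Each of the above sets is exactly the set of maximizers of some $f_i$ on $\mathrm{Out}(v)$. Assign the coefficient of the set to one such index $i$ and call it $\gamma_{v,i}$. Put $\gamma_{v,i}=0$ for unused indices. Define
$$H_i(u)=\Lambda f_i(u),\qquad B_i(v)=\max_{u\in\mathrm{Out}(v)}H_i(u)-\gamma_{v,i},$$
with $B(v)=0$ if $\mathrm{Out}(v)$ is empty.

Then $g_v(u)=\sum_i(H_i(u)-B_i(v))_+$ on every edge. Since $y_+=(|y|+y)/2$, the function $g_v(u)-\beta(u)$ has the form required by Lemma 8. Concatenating its realization with $F$ realizes $w$. □

*Proof of the upper bound in Theorem 1 for $r\le2$.* No group has an inner element, so Lemma 9 applies with $d=0$ and $N=1$. □

## 3 Arboricity Three in ℓ₁ Norm

The hyperplanes $\langle s,y\rangle=0$, for $s\in\{\pm1\}^d$, cut $\mathbb R^d$ into open *chambers*. Their number $c_d$ equals the number of threshold functions of $d-1$ Boolean variables.

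**Fact 10** (Schläfli's bound; Zuev [Zue89]). *We have $c_d\le2^{d^2}$ and $\log c_d=(1-o(1))d^2$.*

In this section and the next, let $L=\lceil\log n\rceil$. Write $x[1],\dots,x[L]$ for the bits of $x\in V$, from least to most significant. For $x\ne y$, let $\mathrm{top}(x,y)$ be the highest position in which they differ.

**Construction of $h$** Take the least $d$ with $c_d\ge L$, so that $d=(1+o(1))\sqrt{\log\log n}$. Pick $a_1,\dots,a_L$ in distinct chambers, and set $h(x)=\sum_lx[l]M^la_l$.

**Proposition 11.** *If $M$ is large enough, then for all $x<y<z$ in $V$ there is $s\in\{\pm1\}^d$ with*
$$\langle s,h(y)\rangle\ge1+\max\{\langle s,h(x)\rangle,\langle s,h(z)\rangle\}.$$

*Proof.* Let $l=\mathrm{top}(x,y)$ and $l'=\mathrm{top}(y,z)$. Since $y[l]=1$ and $y[l']=0$, we have $l\ne l'$. Hence some $s$ satisfies $\langle s,a_l\rangle>0>\langle s,a_{l'}\rangle$. The claim follows from $h(y)-h(x)=M^l(a_l+O(1/M))$ and $h(z)-h(y)=M^{l'}(a_{l'}+O(1/M))$. □

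*Proof of the upper bound in Theorem 1 for $r=3$.* If $v$ has three out-neighbors, let $s(v)$ be the vector that Proposition 11 gives for them. Otherwise choose any sign vector. Fix $\Lambda>2\max_x\|h(x)\|_\infty$ and define
$$R_v=(L+1-\lambda(v))\Lambda,\qquad F(v)=h(v)-R_vs(v),\qquad\tau(v)=(\tau_0(v),s(v)).$$

We check the hypothesis of Lemma 9 with $\beta=0$. Only a group $X=\mathrm{Out}(v)$ of size three has an inner element. By Lemma 7(b), each $u\in X$ has $R_v\ge R_u+\Lambda$. So the sign vector of $F(u)-F(v)$ is $s(v)$, and
$$\|F(u)-F(v)\|_1=\langle s(v),h(u)\rangle-R_u\langle s(v),s(u)\rangle-\langle s(v),F(v)\rangle.$$
The last two terms are constant on $X$. Since $w$ takes values in $[0,1]$, Proposition 11 shows that the middle element of $X$ minimizes $g_v$.

There are $O(2^d\log n)$ labels, so Lemma 9 adds only $O(\log\log\log n)$ dimensions. □

## 4 Larger Arboricity in ℓ₁ Norm

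Fix $r\ge4$ and $\varepsilon\in(0,1)$. In Section 4.1 we choose directions for the bit positions. In Section 4.2 we show that a bounded number of coordinates can interpolate prescribed values on $r$ points. In Section 4.3 we let all points share the same coordinates.

### 4.1 Choosing the Directions

A set of vectors *positively spans* a space if its nonnegative combinations fill that space.

**Definition 12** (Robust matrix). A matrix $U$ is *$\kappa$-robust* if the following holds for every row $i$, every nonempty set $T$ of at most $r$ other rows, and every set $Z$ of at most $\kappa$ columns: the vectors $(U_{lj})_{l\in T}$, over the columns $j\notin Z$ with $U_{ij}>0$, positively span $\mathbb R^T$.

**Lemma 13.** *There is $Q=Q(r,\varepsilon)$ such that, for every $\kappa$ and all sufficiently large $L$, there is a $\kappa$-robust matrix with $L$ rows, at most $(1+\varepsilon)\log L$ columns, and nonzero integer entries in $[-Q,Q]$.*

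*Proof.* The matrix has two blocks.

*The sign block.* Let $d_1=\lfloor(1+\varepsilon/2)\log L\rfloor$. There are at least $2^{d_1}/(d_1+1)$ subsets of $[d_1]$ of size $\lfloor d_1/2\rfloor$. Each is within Hamming distance $2\kappa$ of at most $(d_1+1)^{2\kappa}$ of them. For large $L$, we can therefore greedily choose such sets $A_1,\dots,A_L$ with $|A_i\setminus A_l|>\kappa$ for all $i\ne l$. For $j\in[d_1]$, put $U_{lj}=1$ if $j\in A_l$, and $U_{lj}=-r$ otherwise.

*The positive block.* Let $P\ge16r^2$, and choose $q=\lfloor4r\log L/\log P\rfloor+1$ independent random functions $f\colon[L]\to[P]$. Fix a row $l$ and a set $T'$ of $r-1$ other rows. The probability that $f(l)\in f(T')$ for at least half of the functions is at most
$$2^q(r/P)^{q/2}\le P^{-q/4}<L^{-r}.$$
By the union bound, we can fix the functions so that this happens for no pair $(l,T')$.

Put $\rho=r^4$. For each $f$, and each $\pi$ in a smallest $r$-suitable family on $[P]$, add the column $(\rho^{\pi(f(l))})_{l\in[L]}$. By Fact 6, $S(P,r)/\log P\to0$ as $P\to\infty$. So we can fix $P=P(r,\varepsilon)$ such that, for large $L$, this block has at most $(\varepsilon/2)\log L$ columns. Set $Q=\rho^P$, and take $L$ large enough that $q/2>\kappa$.

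*Robustness.* Fix $i$, $T$ and $Z$. For each $l\in T$, choose a column in $A_i\setminus(A_l\cup Z)$. The sum of the chosen columns, restricted to $T$, is a vector $-c$ with $c\in[1,r^2]^T$.

For each $l\in T$, the positive block also has a column outside $Z$ whose entry at $l$ is at least $\rho$ times each of its other entries in $T$. All the columns we have chosen are positive in row $i$.

If these columns do not positively span $\mathbb R^T$, some $y$ with $\|y\|_\infty=1$ has nonnegative inner product with all of them. The columns of the positive block force $y_l\ge-r/\rho$ for every $l$, so some entry of $y$ equals $1$. Then $\langle y,c\rangle\ge1-(r-1)r^3/\rho>0$, which contradicts $\langle y,-c\rangle\ge0$. □

### 4.2 Interpolating on r Points

Let $U$ be a $\kappa$-robust matrix with $L>r$ rows and nonzero integer entries in $[-Q,Q]$. For $M\ge2$, define $t_j(x)=\sum_lx[l]M^lU_{lj}$. If $l=\mathrm{top}(x,y)$, then
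$$\bigl|t_j(x)-t_j(y)-(x[l]-y[l])U_{lj}M^l\bigr|\le2QM^{l-1}.\tag{1}$$
Call a function $g$ *$\Gamma$-Lipschitz* if $|g(x)-g(y)|\le\Gamma M^{\mathrm{top}(x,y)}$ for all $x\neq y$ in its domain. By (1), each $t_j$ is $2Q$-Lipschitz.

**Lemma 14** (Interpolation). *There is $K=K(r,Q,\Gamma)$ such that the following holds whenever $M$ is large enough in terms of $r,Q,\Gamma$. Let $X\subseteq V$ have at most $r$ points, let $g\colon X\to\mathbb R$ be $\Gamma$-Lipschitz, and let $Z$ be a set of columns with $|Z|+K(2Q)^r\le\kappa$. Then there are a set $J$ of at most $K$ columns outside $Z$ and thresholds $b_j\in[\min_Xt_j,\max_Xt_j]$ such that*
$$\sum_{j\in J}(b_j-t_j(x))_+-g(x)\quad\text{is constant on }X.$$

*Proof.* Assume $|X|\ge2$, since otherwise we can take $J=\emptyset$.

*The tree of $X$.* Split $X$ recursively. A set $\nu$ of at least two points is a *node*. Its *level* $l(\nu)$ is the highest position in which its members disagree, and that bit divides it into *children* $\nu^0$ and $\nu^1$. Levels strictly decrease down the tree, but disjoint nodes may share a level. Let $\mathcal N$ be the set of nodes and $T$ the set of their levels.

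Choose representatives $x_\nu^0\in\nu^0$ and $x_\nu^1\in\nu^1$. For $f\colon X\to\mathbb R$, define $\partial f\in\mathbb R^{\mathcal N}$ by
$$\partial_\nu f=\bigl(f(x_\nu^1)-f(x_\nu^0)\bigr)/M^{l(\nu)}.$$
The pairs of representatives form a spanning tree on $X$, so $\partial f=0$ only if $f$ is constant. Also, $\|\partial g\|_\infty\le\Gamma$.

*Moves.* The *pattern* of column $j$ is $a=(U_{lj})_{l\in T}$. We use two kinds of threshold $b$ for the function $\varphi=(b-t_j)_+$.

The move $(a,*)$ takes $b=\max_Xt_j$. By (1), $\partial\varphi=\zeta(a,*)+O(Q/M)$, where $\zeta_\nu(a,*)=-a_{l(\nu)}$.

The move $(a,\mu)$ is available for each node $\mu$ with $a_{l(\mu)}>0$. It takes $b=(1-\theta)t_j(x_\mu^0)+\theta t_j(x_\mu^1)$, with $\theta\in[1/4,3/4]$. For large $M$, (1) gives the following values of $\partial_\nu\varphi$, up to an error $O(Q/M)$ that is uniform in $\theta$.

- If $\nu=\mu$, the value is $-\theta a_{l(\mu)}$.
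- If $\nu\subseteq\mu^0$, the value is $-a_{l(\nu)}$, since $t_j<b$ on $\mu^0$. If $\nu\subseteq\mu^1$, it is $0$.
- If $\nu\supsetneq\mu$, the value is $(-a_{l(\nu)})_+$ when $\mu\subseteq\nu^0$, and $-(a_{l(\nu)})_+$ when $\mu\subseteq\nu^1$.
- Every other node lies in a set $Y$ that is disjoint from $\mu$ and is a child of a proper ancestor $\omega$ of $\mu$. The sign of $t_j-b$ is constant on $Y$, and is determined by the sign of $a_{l(\omega)}$ and by which child $Y$ is. So the value is either $-a_{l(\nu)}$ for all $\nu\subseteq Y$, or $0$ for all $\nu\subseteq Y$.

Writing $e_\mu$ for the standard basis vector, we obtain
$$\partial\varphi=\zeta(a,\mu)-(\theta-\tfrac12)a_{l(\mu)}e_\mu+O(Q/M),\tag{2}$$
where $\zeta(a,\mu)$ is the vector of the listed values at $\theta=1/2$. All vectors $\zeta$ have entries in $\frac12\mathbb Z\cap[-Q,Q]$.

*Choice of $K$.* Suppose that a finite family of rational vectors positively spans its ambient space. Then the negative of its sum is a nonnegative rational combination of the family. Hence some combination with all coefficients positive integers is zero, and after scaling all coefficients are at least $4(\Gamma+1)$.

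Fix one such combination for each positively spanning family of at most $r(2Q)^r$ vectors with fewer than $r$ coordinates and entries in $\frac12\mathbb Z\cap[-Q,Q]$. There are finitely many such families. Let $K$ be the largest sum of coefficients that occurs.

Call a pattern *frequent* if at least $K$ columns outside $Z$ have it. Deleting $Z$ and the columns with other patterns removes at most $|Z|+K(2Q)^r\le\kappa$ columns. Robustness therefore gives:

(i) the frequent patterns positively span $\mathbb R^T$ (use any row $i\notin T$);

(ii) for each $i\in T$, the frequent patterns with $a_i>0$, restricted to $T\setminus\{i\}$, positively span $\mathbb R^{T\setminus\{i\}}$.

*The moves positively span.* Let $\mathcal C$ be the convex cone generated by the vectors $\zeta$ of all moves with frequent patterns, and let $\mathcal W=\mathcal C\cap(-\mathcal C)$. This is a linear subspace. We claim that $\mathcal W=\mathbb R^{\mathcal N}$.

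For $Y\subseteq X$, let $\mathbf 1_{Y,l}$ be the indicator vector of the nodes of level $l$ contained in $Y$. Call $Y$ *free* if $\mathbf 1_{Y,l}\in\mathcal W$ for all $l\in T$. If a node $\nu$ is free, then $e_\nu=\mathbf 1_{\nu,l(\nu)}\in\mathcal W$. So it suffices to show that all nodes are free.

Since $\zeta(a,*)=-\sum_la_l\mathbf 1_{X,l}$, property (i) shows that $X$ is free. Now proceed down the tree. Let $\mu$ have level $i$, and suppose that both children of each proper ancestor of $\mu$ are free. In particular, $\mu$ and its ancestors are free. The first, third and fourth items of the list above then contribute vectors in $\mathcal W$, so
$$\zeta(a,\mu)\equiv-\sum_{l\in T\setminus\{i\}}a_l\mathbf 1_{\mu^0,l}\pmod{\mathcal W}.$$
By (ii), $\pm\mathbf 1_{\mu^0,l}\in\mathcal C+\mathcal W=\mathcal C$ for all $l\ne i$. For these $l$ we also have $\mathbf 1_{\mu^1,l}=\mathbf 1_{\mu,l}-\mathbf 1_{\mu^0,l}$. Neither child contains a node of level $i$. Thus both children are free, and the claim follows.

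*Exact interpolation.* By the claim and the choice of $K$, the moves with frequent patterns have integer multiplicities, each at least $4(\Gamma+1)$ and at most $K$ in total, for which the vectors $\zeta$ sum to zero. Give each copy of each move its own column outside $Z$ with the right pattern. These columns form $J$. By (i), each node has at least one move.

Use one parameter $\theta_\mu$ for all moves at $\mu$, and let $\Phi_\theta$ be the sum of the resulting functions $(b_j-t_j)_+$ over $j\in J$. By (2),
$$\partial_\nu\Phi_\theta=-\gamma_\nu(\theta_\nu-\tfrac12)+\eta_\nu(\theta),$$
where $\gamma_\nu\ge4(\Gamma+1)$ and $\eta_\nu$ is continuous. Moreover $|\eta_\nu|=O(KQ/M)$, which is at most $1$ for large $M$. The map
$$\theta\mapsto\left(\frac12+\frac{\eta_\nu(\theta)-\partial_\nu g}{\gamma_\nu}\right)_{\nu\in\mathcal N}$$
therefore sends $[1/4,3/4]^{\mathcal N}$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\partial\Phi_\theta=\partial g$. □

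### 4.3 Final Embedding

**Choice of parameters** Take $Q$ from Lemma 13. For $i=1,\dots,r$, define
$$\Gamma_i=1+2Q(K_1+\dots+K_{i-1}),\qquad K_i=K(r,Q,\Gamma_i).$$
Let $K^*=K_1+\dots+K_r$ and $\kappa=(r+1+(2Q)^r)K^*$. These constants depend only on $r$ and $\varepsilon$. For large $n$, Lemma 13 gives a $\kappa$-robust matrix with $d\le(1+\varepsilon)\log L$ columns. Fix $M$ large enough for Lemma 14 with each $\Gamma_i$, and fix $\Lambda>2\max_{j,x}|t_j(x)|$.

**Construction of $F$** By default, the $j$-th coordinate of $v$ is $F_j(v)=\Lambda\lambda(v)+t_j(v)$. The layers thus occupy disjoint intervals on every axis. We change $F(v)$ on a set $J(v)$ of at most $K^*$ coordinates, processing the points from the highest layer down.

For a point $v$, let $\lambda_1>\lambda_2>\cdots$ be the layers above $\lambda(v)$ that contain out-neighbors of $v$. Let $X_i$ be the set of its out-neighbors in layer $\lambda_i$. We choose disjoint sets of columns $J_1,J_2,\dots$ in turn. At step $i$, apply Lemma 14 to $X_i$ and the $\Gamma_i$-Lipschitz function
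$$g(u)=\tfrac12w(vu)+\sum_{j\in J_1\cup\dots\cup J_{i-1}}t_j(u).\tag{3}$$
As $Z$, take the union of $J_1,\dots,J_{i-1}$ and the sets $J(u)$ of all out-neighbors $u$ in layers above $v$. Then $|Z|\le(r+1)K^*$, so the lemma applies.

We obtain a set $J_i$ of at most $K_i$ columns, with thresholds $b_j$. Set $F_j(v)=\Lambda\lambda_i+b_j$ for $j\in J_i$. Finally, let $J(v)=\bigcup_iJ_i$.

*Proof of the upper bound in Theorem 1 for $r\ge4$.* Let $\beta(u)=\sum_jF_j(u)$. Fix $v$ and $u\in X_i$. Then
$$\|F(v)-F(u)\|_1=\beta(u)-\beta(v)+2\sum_j(F_j(v)-F_j(u))_+.$$
Every coordinate of $u$ lies in the interval of layer $\lambda_i$ or of a higher layer. Hence the terms with $j\notin J(v)$ vanish.

For $j\in J(v)$ we have $j\notin J(u)$, so $F_j(u)=\Lambda\lambda_i+t_j(u)$. The term for $j\in J_{i'}$ is therefore
$$\begin{cases}\Lambda(\lambda_{i'}-\lambda_i)+b_j-t_j(u)&\text{if } i'<i,\\ (b_j-t_j(u))_+&\text{if } i'=i,\\ 0&\text{if } i'>i.\end{cases}$$
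By (3), these terms sum to $\frac12w(vu)$ plus a quantity that is constant on $X_i$. Consequently $w(vu)-\|F(v)-F(u)\|_1+\beta(u)$ is constant on $X_i$.

By Lemma 7(b), every $\tau_0$-group of $v$ with at least two elements lies in some $X_i$. So Lemma 9 applies with $\tau=\tau_0$, and $w$ is realized in dimension
$$(1+\varepsilon)\log L+O_r(\log\log\log n).$$
Since $\varepsilon$ was arbitrary, this gives the bound $(1+o(1))\log\log n$. □

## 5 Conclusion

Arboricity alone bounds the dimension of distance comparisons in $\ell_p$ exactly when $1<p<\infty$. In $\ell_1$, we determined the asymptotic growth for every fixed arboricity. Geometrically, consider the largest subset of $\ell_1^d$ in which any $k$ points can be ranked in any order by distance from a suitable anchor. Its size is $2^{2^{(1+o(1))d^2}}$ for $k=3$, and $2^{2^{(1+o(1))d}}$ for each fixed $k\ge4$.

The sharp bounds are for fixed $r$, and the $o(1)$ term in Section 4 decays very slowly. For general $r$, Lemma 9 with all labels distinct gives $O(r^52^r\log\log n)$, so the bound of [ACFY24] remains better when $r$ is much larger than $\log\log n$. We leave open the joint dependence on $r$ and $n$.

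## A Lower Bounds

**The instance** Fix $r\ge3$ and take $N=\lfloor(n/2)^{1/r}\rfloor$ *items*. For each ordered $r$-tuple of distinct items, add an *anchor* whose distances to them must increase along the tuple. Repeat anchors until there are $n$ points. Note that $\log\log N=\log\log n-O_r(1)$.

The constraint graph is a union of $r$ star forests, so its arboricity is at most $r$. The comparisons are also part of an $r$-NN ordering. To see this, choose distinct distances as follows: in $(1,1.1)$ between items, in $(1.2,1.3)$ and in the required order between an anchor and its items, and in $(1.4,1.5)$ for all other pairs. Lower bounds for this instance therefore also give those of Theorem 4.

We use the standard bound on the chromatic number of shift graphs.

**Fact 15.** *If the pairs of $[N]$ are colored with $c$ colors and $N>2^c$, then there are $x<y<z$ such that $xy$ and $yz$ have the same color.*

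*Proof.* Assign to each element the set of colors of its pairs with smaller elements. Some $y<z$ receive the same set, and this set contains the color of $yz$. □

*Proof of the lower bounds in Theorem 1.* Suppose that the instance is satisfied in $\ell_1^d$. The inequalities are strict, so after a perturbation every difference of two items lies in a chamber and has no zero coordinate.

For an anchor at $b$, let $\varphi(y)=\|y-b\|_1$. Let $s_y$ be the sign vector of $y-b$, where zero has sign $+1$. For all $y$ and $y'$,
$$\varphi(y')-\varphi(y)\ge\langle s_y,y'-y\rangle.\tag{4}$$

*The case $r=3$.* Number the items, and color each pair by the chamber of the later item minus the earlier one. If $N>2^{c_d}$, Fact 15 gives items $y_1,y_2,y_3$ with $y_2-y_1$ and $y_3-y_2$ in the same chamber.

Suppose that an anchor has $\varphi(y_1)<\varphi(y_2)$. By (4), $\langle s_{y_2},y_2-y_1\rangle>0$. Then $\langle s_{y_2},y_3-y_2\rangle>0$, and (4) gives $\varphi(y_2)<\varphi(y_3)$. So no anchor ranks $y_2$ last among the three, a contradiction. Therefore $\log N\le c_d\le2^{d^2}$, that is, $d\ge\sqrt{\log\log N}$.

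*The case $r\ge4$.* Sort the items by their first coordinate, and apply the Erdős–Szekeres theorem [ES35] to each further coordinate. This gives a sequence of at least $N^{1/2^{d-1}}$ items that is monotone in every coordinate. After reflecting some axes, it increases in every coordinate.

Suppose that its length is at least $2c_d+2$, and split it into consecutive pairs. Two of these pairs have their differences in the same chamber. We obtain items $y_1<y_2<y_3<y_4$, ordered coordinatewise, with $y_2-y_1$ and $y_4-y_3$ in one chamber.

If an anchor has $\varphi(y_1)<\varphi(y_2)$, then as before $\langle s_{y_2},y_4-y_3\rangle>0$. Since $s_{y_3}\ge s_{y_2}$ and $y_4-y_3>0$ coordinatewise, (4) gives
$$\varphi(y_4)-\varphi(y_3)\ge\langle s_{y_3},y_4-y_3\rangle\ge\langle s_{y_2},y_4-y_3\rangle>0.$$
So no anchor ranks these items in the order $y_1,y_2,y_4,y_3$, a contradiction.

Hence $N^{1/2^{d-1}}\le2c_d+1\le2^{d^2+2}$, so $\log N\le2^{d-1}(d^2+2)$. This gives $d\ge\log\log N-O(\log\log\log N)$. □

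## B Other Norms

*Proof of Theorem 2.* For the upper bound, create one coordinate for each color of Lemma 7(a) and each $\pi\colon V\to[n]$ in a smallest $r$-suitable family. Let $B$ be the set of points of this color that have an out-neighbor, and let $A$ be the set of their out-neighbors. The sets $A$ and $B$ are disjoint, $B$ is independent, and no edge is directed from $A$ to $B$.

Place each $u\in A$ at $n+\pi(u)$, each $v\in B$ at $\max_{u\in\mathrm{Out}(v)}(\pi(u)-w(vu))-n$, and all other points at $0$. In this coordinate, an edge $vu$ with $v\in B$ has length at most $2n+w(vu)$, with equality if $u$ maximizes $\pi$ on $\mathrm{Out}(v)$. All other edges have length at most $2n$. Thus $w$ is realized in $C\cdot S(n,r)$ dimensions, and Fact 6 gives the bound.

For the lower bound, embed the instance of Appendix A in $\ell_\infty^d$. Suppose that $y$ is the farthest item in the tuple of an anchor. The signed coordinate that attains this distance is strictly larger at $y$ than at the other items of the tuple. So the $2d$ signed coordinates, with ties broken arbitrarily, form an $r$-suitable family, and $2d\ge S(N,r)$.

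It remains to use the bound $S(N,r)\ge(2^{r-3}-o(1))\log\log N$ of [Kie96], for which we include a proof. Take an $r$-suitable family of size $s=S(N,r)$. For $r=3$, color each pair $x<y$ by the set of permutations with $\pi(x)<\pi(y)$. If $x<y<z$ and the pairs $xy$ and $yz$ had the same color, then $y$ would never be the maximizer of $\{x,y,z\}$. So Fact 15 gives $s\ge\log\log N$.

For $r>3$, each pair has an element that is above the other in at least $s/2$ permutations. By averaging and pigeonhole, there are an element $z$ and a set $Y$ of at least $(N-1)/2^{s+1}$ elements that lie below $z$ in exactly the same permutations, at least $s/2$ in number. The remaining permutations are $(r-1)$-suitable on $Y$, so $s\ge2S(|Y|,r-1)$. By Fact 6, $\log\log|Y|=\log\log N-o(1)$, and the bound follows by induction. □

*Proof of Theorem 3.* We perturb a placement whose edge-length map has full rank, as in rigidity theory (see [DKN22] for $\ell_p$). Let $h(u)$ be the positive unit vector in $\ell_p^r$ whose coordinatewise power $h(u)^{p-1}$ is proportional to $(1,u+1,\dots,(u+1)^{r-1})$. By the Vandermonde determinant, any $r$ or fewer of these powers are linearly independent.

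Create a block of $r$ coordinates for each pair of colors of Lemma 7(a). Among the edges between these two colors, no point is both a head and a tail. In this block, place each head $u$ at $h(u)$, each tail at its own variable vector, and all other points at $0$. Let $m(u)<C$ be the number of blocks in which $u$ is a head. Add $C$ more coordinates, and place $u$ at $(C-m(u))^{1/p}$ times the basis vector of its color.

When all variables are $0$, the $p$-th power of every edge length is $2C$. Since $p>1$, these powers are continuously differentiable in the variables. For an edge $vu$, the block of its two colors contributes $\|h(u)-b\|_p^p$, where $b$ is the variable of $v$ in that block. The gradient of this term at $0$ is $-p\,h(u)^{p-1}$. All other nonconstant terms have the form $\|b'\|_p^p$, with gradient $0$ there.

Each variable serves at most $r$ edges, whose heads are distinct, so the derivative at $0$ is surjective. The image therefore contains a neighborhood of $(2C,\dots,2C)$, and in it every order of the edges occurs. The dimension is $r\binom C2+C=O(r^5)$. □
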